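\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scC}{\mathcal{C}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\title{Efficient Algorithms for Learning Halfspaces\\ in Every Graph Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph convexity is an intersection-closed family of connected vertex sets, and a halfspace is a convex set with convex complement. Efficient agnostic learners for halfspaces have so far relied on the structure of a particular convexity or of a particular class of graphs. We show that the halfspaces of \emph{every} graph convexity can be learned agnostically in polynomial time, both in the PAC setting and online. This includes the geodesic halfspaces of weighted graphs, for which even consistency checking is NP-hard. On a graph with $n$ vertices whose largest clique minor has size $h$, we achieve excess error $\eps$ from $\tilde\scO(h^2/\eps^4)$ examples. Online, we make $6M^*+\scO(h^2\log^5n)$ mistakes when the best halfspace makes $M^*$, and we also obtain sublinear regret. The exponents of the running times do not depend on $h$. A polynomial dependence on $h$ is necessary on every graph, and if one-way functions exist then $h$ cannot be replaced by the VC dimension. The main tool is a theorem on arbitrary systems of paths: each vertex can be given $\scO(h^2\log^4n)$ of the paths so that every path meets one that was given to both of its endpoints.
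\end{abstract}

\section{Introduction}
In node classification a learner knows a graph and must predict the labels of its vertices. One way to express that the labels respect the graph is to ask that each class be convex. With two classes this gives a graph analogue of linear separability, and it has led to a line of work on supervised, active, and online learning of graph halfspaces \cite{TG21,TG22,SHW23,BET24,BCET25,STAVO25}.

There are many reasonable notions of convexity on a graph. A set is \emph{geodesically} convex if it contains all shortest paths between its vertices, where the edges may have lengths. It is \emph{monophonically} convex if it contains all induced paths between them. Other families of paths give other notions. What they have in common is that convex sets are connected and that intersections of convex sets are convex. Any family with these two properties is called a \emph{graph convexity}.

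Statistically, all graph convexities behave well. Duchet and Meyniel \cite{DM83} bounded their Radon number linearly in the Hadwiger number $h$, the size of the largest clique minor of the graph. Hence halfspaces have VC dimension $\scO(h)$, and there are $n^{\scO(h)}$ of them. Searching through that many hypotheses is feasible only for constant $h$, however, and already for geodesic convexity it is NP-hard to decide whether a labeled sample is consistent with a halfspace \cite{SHW23}. Bressan, Esposito, and Thiessen \cite{BET24} therefore turned to monophonic convexity, where the boundary of a halfspace is a clique, and used this structure to obtain efficient learners. The question behind their work remained: for which graph convexities can halfspaces be learned efficiently?

We show that the answer is all of them, even when the labels are arbitrary, provided that the learner need not output a halfspace.

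\subsection*{Our Contributions}
Our algorithms receive a graph and the convex hull of each pair of its vertices. Their running times are polynomials of absolute degree.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item In the agnostic PAC setting, we achieve excess error $\eps$ with probability $1-\delta$ from $\tilde\scO(h^2/\eps^4)+\scO(\log(1/\delta)/\eps^2)$ examples, independently of $n$ (Theorem~\ref{thm:pac}). The algorithm solves a single semidefinite program.

\item In the online setting, we give a deterministic algorithm that makes $6M^*+\scO(h^2\log^5n)$ mistakes, where $M^*$ is the number of mistakes of the best halfspace (Theorem~\ref{thm:mistakes}). For geodesic and monophonic convexity this extends to several convex classes (Theorem~\ref{thm:multi}).

\item In the agnostic online setting, we achieve regret $\scO(h^{1/2}T^{3/4}\log^{5/4}n)$ over $T$ rounds (Theorem~\ref{thm:regret}).

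\item We show that the dependence on $h$ is justified. Every graph has edge lengths for which the VC dimension of geodesic halfspaces is at least $h$ (Proposition~\ref{pro:vc}). Moreover, if one-way functions exist, no efficient learner for weighted graphs has sample complexity polynomial in the VC dimension and $\log n$ (Proposition~\ref{pro:crypto}).

\item All our upper bounds rest on a structural theorem for arbitrary systems of paths in a graph (Theorem~\ref{thm:hubs}). It uses neither convexity nor a metric, and its proof is elementary. As a byproduct it gives reachability labels of $\scO(h^2\log^5n)$ bits for directed graphs (Corollary~\ref{cor:reach}).
\end{enumerate}

The structural theorem provides, for all vertices $a,b$, a meeting point $z(a,b)=z(b,a)$ in their convex hull. For fixed $a$, all meeting points lie on a few paths, and a halfspace changes label at most once along each of these. So if $\chi$ is the $\pm1$ labeling of a halfspace, the function $b\mapsto\chi(z(a,b))$ is easy to learn. Convexity gives the identity
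\[
1+\chi(a)\chi(b)=\chi(z(a,b))\,\bigl(\chi(a)+\chi(b)\bigr),
\]
and from it we deduce that anything correlated with $\chi$ is correlated with one of these easy functions.

Our bounds are polynomial but fall short of the information-theoretic ones: without a limit on time, $\scO(h/\eps^2)$ examples and $\scO(h\log n)$ mistakes in the realizable case suffice. We do not know whether these rates can be achieved efficiently.

\paragraph{Organization of the manuscript.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:pac} and~\ref{sec:online} state the learning results. Section~\ref{sec:structure} derives the structure of halfspaces from the theorem on paths, which is proved in Section~\ref{sec:hubs}. The appendices contain the remaining proofs.

\section{Further Related Work}\label{sec:related}
For monophonic halfspaces, \cite{BET24} give a polynomial-time consistency checker, an agnostic PAC learner running in time $2^{\omega}\poly(n)$, and an online learner with $\scO(\omega(M^*+\log n))$ mistakes, where $\omega$ is the clique number. Bressan, Chepoi, Esposito, and Thiessen \cite{BCET25} perform empirical risk minimization in polynomial time and replace $\omega$ by the VC dimension. For that convexity their sample bounds and realizable mistake bounds are better than ours.

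For geodesic halfspaces, exact algorithms are known on special classes of graphs. These include bipartite and plane graphs \cite{GM17}, and weakly bridged graphs, pseudo-modular graphs, and basis graphs of matroids \cite{Nair26}; see \cite{COS26} for parameterized algorithms. The closest learning result is due to Sokolov et al.\ \cite{STAVO25}. They use intersections of shortest paths, forced by the absence of a large clique minor, to learn geodesic halfspaces in polynomial time with $4M^*+\scO(h^4\log n)$ mistakes. Their learner is self-directed, meaning that it chooses the order of the vertices. Ours faces an adversarial order.

General oracle reductions cover only part of our results. Daskalakis and Golowich \cite{DG24} learn partial concept classes efficiently from a consistency oracle. Applied to labelings whose two classes have disjoint hulls, this gives realizable PAC learning. Their agnostic learner needs the optimal empirical error, which we cannot compute. Online, even an empirical risk minimizer does not in general recover the mistake bound of Halving with polynomially many calls \cite{Wu26}. Avoiding an NP-hard problem by learning an improper relaxation is a well-known strategy; see for instance \cite{HKS12}.

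The lists of paths in Theorem~\ref{thm:hubs} have the form of the highway labels of \cite{AIKK14}, a variant of 2-hop labels \cite{CHKZ03}. Separators made of few paths were used by Thorup \cite{Thorup04} in planar graphs and by Abraham and Gavoille \cite{AG06} in minor-free graphs. The latter rely on the graph minor structure theorem, and their paths are shortest only after earlier paths have been deleted, so a halfspace need not cut them just once. Our proof adapts the technique of growing a clique minor until a separator appears \cite{Andreae86,AST90}, in the version of Plotkin, Rao, and Smith \cite{PRS94}, together with ball growing \cite{LR99}. We grow the balls in an auxiliary graph whose edges are the paths, while the minor is built in the original graph. A related connection between crossing paths and balanced cuts in the plane appears in \cite{KM04}. Finally, the labels of our meeting points form an instance of the clique versus independent set problem of Yannakakis \cite{Yan91}.

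\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. A \emph{clique minor} of size $k$ consists of $k$ nonempty, disjoint, connected, pairwise adjacent vertex sets, called \emph{branch sets}. The \emph{Hadwiger number} $h$ is the largest such $k$. Our algorithms do not need to know it.

A \emph{graph convexity} on $G$ is a family $\scC\subseteq2^V$ that contains $\emptyset$ and $V$, is closed under intersection, and whose nonempty members induce connected subgraphs. Its members are called \emph{convex}. We write $\conv(a,b)$ for the smallest convex set containing $a$ and $b$. The input of our algorithms is $G$ together with all sets $\conv(a,b)$. These can be computed in polynomial time for geodesic convexity with positive rational edge lengths, and also for monophonic convexity \cite{DPS10}.

A set $H$ is a \emph{halfspace} if $H$ and $V\setminus H$ are convex, and $\scH$ denotes the set of halfspaces. Labels are $\pm1$. For $A\subseteq V$, the function $\chi_A$ equals $1$ on $A$ and $-1$ elsewhere. For $f,g\colon V\to\mathbb R$ let $\ip{g}{f}=\sum_xg(x)f(x)$ and $\|g\|_1=\sum_x|g(x)|$.

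A path $u_0,\dots,u_\ell$ is \emph{monotone} if $u_j\in\conv(u_0,u_{j+1})$ for all $j<\ell$. It is \emph{straight} if every convex set meets it in a possibly empty subpath. Straight paths are monotone. Shortest paths are straight in geodesic convexity, and induced paths are straight in monophonic convexity.

\section{Supervised Learning}\label{sec:pac}
In the agnostic PAC setting the learner receives independent examples from an arbitrary distribution on $V\times\{\pm1\}$. The error of a classifier $f$ is $\err(f)=\Pr(f(x)\ne y)$. The setting is realizable if some halfspace has error zero.

\begin{theorem}[Agnostic PAC learning in polynomial time]\label{thm:pac}
There is an algorithm that, for every graph convexity and all $\eps,\delta\in(0,1/2)$, given
\[
N=\scO\left(\frac{h^2\log^4(h/\eps)}{\eps^4}+\frac{\log(1/\delta)}{\eps^2}\right)
\]
examples, runs in time $\poly(n,N)$ and returns $f\colon V\to\{\pm1\}$ such that $\err(f)\le\min_{H\in\scH}\err(\chi_H)+\eps$ with probability at least $1-\delta$.
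\end{theorem}

The algorithm replaces labels by unit vectors and requires squared distances to add up along convex hulls. We do not round the solution to a halfspace. Indeed, by \cite{SHW23} no proper learner satisfies the theorem unless $\mathrm{RP}=\mathrm{NP}$. Instead we show in Appendix~\ref{apx:pac} that the relaxation itself has small Rademacher complexity. In the realizable case, Theorem~\ref{thm:mistakes} below and the online-to-batch conversion of \cite{Lit89} also give sample complexity $\scO((h^2\log^5n+\log(1/\delta))/\eps)$.

The next two results, proved in Appendix~\ref{apx:lower}, explain the role of $h$.

\begin{proposition}\label{pro:vc}
Every connected graph has positive integer edge lengths for which the geodesic halfspaces have VC dimension at least $h$.
\end{proposition}

For particular lengths the VC dimension can be much smaller than $h$. In contrast with monophonic convexity \cite{BCET25}, an efficient learner cannot always take advantage of this.

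\begin{proposition}\label{pro:crypto}
Suppose that one-way functions exist, and let $c$ be a constant. No $\poly(n)$-time algorithm, proper or not, learns the geodesic halfspaces of graphs with edge lengths in $\{2,3,4\}$ from $(d+\log n)^c$ examples, where $d$ is a given upper bound on their VC dimension. This holds in the realizable setting with $\eps=\delta=1/4$.
\end{proposition}

\section{Online Learning}\label{sec:online}
In each round $t=1,\dots,T$ an adversary chooses a vertex $x_t$ and a label $y_t$. The learner sees $x_t$, predicts a label, and then sees $y_t$. Let
\[
M^*=\min_{H\in\scH}|\{t:\chi_H(x_t)\ne y_t\}|.
\]
The realizable case is $M^*=0$. The algorithms of this section run in time $\poly(n,T)$ and are analyzed in Appendix~\ref{apx:online}.

\begin{theorem}[Mistake bound]\label{thm:mistakes}
There is a deterministic algorithm that, for every graph convexity, makes at most $6M^*+\scO(h^2\log^5n)$ mistakes.
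\end{theorem}

Randomization reduces the leading constant to $1$.

\begin{theorem}[Sublinear regret]\label{thm:regret}
There is a randomized algorithm that, for every graph convexity, given $T$, makes at most $M^*+\scO(h^{1/2}T^{3/4}\log^{5/4}n)$ mistakes in expectation on every sequence.
\end{theorem}

When straight paths are available, we can handle more classes, and they need not cover the graph.

\begin{theorem}[Several convex classes]\label{thm:multi}
Suppose that a straight path is given between every two vertices, and that $y_t\in\{1,\dots,k\}$ with $k\le n$. There is a deterministic algorithm that, for all pairwise disjoint convex sets $C_1,\dots,C_k$, makes at most $6\,|\{t:x_t\notin C_{y_t}\}|+\scO(k^2h^2\log^5n)$ mistakes.
\end{theorem}

\paragraph{Lower bounds.}
By Proposition~\ref{pro:vc}, every graph has a convexity that forces $h$ mistakes on deterministic learners in the realizable case. A path forces $\Omega(\log n)$ mistakes.

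The active learning bound of \cite{BET24}, which depends on the size of a set whose hull is $V$, has no analogue in our generality. Join two vertices $v,w$ to each of $u_1,\dots,u_t$, with length $2$ on the edges at $v$ and length $1$ on those at $w$. For $t\ge2$ we have $h=3$ and $\conv(v,w)=V$. Every set $\{v,u_i\}$ is a geodesic halfspace, so identifying the target takes at least $t-1$ label queries.

\section{Structural Lemmas regarding Halfspaces}\label{sec:structure}
A graph convexity need not be defined by paths, so we first show that suitable paths exist.

\begin{lemma}\label{lem:monotone}
For all $a,b\in V$, a monotone path from $a$ to $b$ exists and can be found in polynomial time. Any such path lies in $\conv(a,b)$, and for every halfspace $H$ the sign of $\chi_H$ changes at most once along it.
\end{lemma}
\begin{proof}
Fix $a$, and draw an arc $x\to x'$ whenever $\{x,x'\}\in E$ and $x\in\conv(a,x')$. The monotone paths from $a$ are the directed paths from $a$. It therefore suffices to show that every $b$ is reachable, which we do by induction on the size of $C=\conv(a,b)$.

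Since $C$ is connected, it contains a path from $b$ to $a$. Let $x$ be the first vertex of this path such that $x=a$ or $\conv(a,x)\ne C$. Every earlier vertex $x'$ has $\conv(a,x')=C$, so the reversed subpath from $x$ to $b$ follows arcs. If $x=a$ we are done. Otherwise $\conv(a,x)\subsetneq C$, and $x$ is reachable by induction.

Along a monotone path the sets $\conv(a,u_j)$ increase. Hence the path lies in $\conv(a,b)$, and every convex set containing $a$ meets it in a prefix. One of $H$ and $V\setminus H$ is such a set.
\end{proof}

Our main technical result makes no reference to convexity. A \emph{path system} in $G$ is a loopless multigraph $F$ with $V(F)\subseteq V$ and no isolated vertices, together with a path $P_e$ of $G$ between the endpoints of each edge $e$ of $F$.

\begin{theorem}[Hubs]\label{thm:hubs}
Given a path system with $m$ edges, one can compute in time $\poly(n,m)$, for each $a\in V(F)$, a list $L(a)$ of $\scO(h^2\log^4(2m))$ paths of the system with the following property. For every edge $e$ of $F$ with endpoints $a,b$, the path $P_e$ shares a vertex with a path in $L(a)\cap L(b)$.
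\end{theorem}

We call the paths in $L(a)$ the \emph{hubs} of $a$. The proof is in Section~\ref{sec:hubs}.

\begin{lemma}[Meeting points]\label{lem:meet}
Let $W\subseteq V$ have at most $N$ vertices, where $N\ge2$. In polynomial time one can compute lists $L(a)$, $a\in W$, of at most $R=\scO(h^2\log^4N)$ monotone paths each, and a symmetric map $z\colon W\times W\to V$, such that $z(a,b)$ lies in $\conv(a,b)$ and on a path of $L(a)$. If straight paths between all pairs are given, the paths in the lists can be taken straight.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:hubs} to the complete graph on $W$, with one monotone (or straight) path for each pair. For $a\ne b$, let $z(a,b)=z(b,a)$ be a vertex where the path of this pair meets a common hub. Set $z(a,a)=a$ and add the one-vertex path $a$ to $L(a)$.
\end{proof}

For each $a$, split $W$ into at most $R$ \emph{groups} by assigning every $b$ to one hub of $a$ that contains $z(a,b)$. Sort each group by the position of $z(a,b)$ along its hub, breaking ties arbitrarily. Concatenating the groups gives a linear order $<_a$ on $W$.

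Now take $W=V$. Let $\scF$ be the set of pairs $(a,f)$ such that $f\colon V\to\{\pm1\}$ consists of at most $3R$ constant blocks in the order $<_a$. Choosing $a$, the first sign, and the block boundaries shows that $|\scF|\le2n^{3R}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\ln(2n^{3R})=\scO(h^2\log^5n),
\qquad
\Phi(g)=\max_{(a,f)\in\scF}\ip{g}{f}.
\end{equation}
The next lemma is the only property of convex sets that our online algorithms use.

\begin{lemma}[Correlation]\label{lem:corr}
Let $A,B$ be disjoint convex sets, and suppose that $A\cup B=V$ or that the hubs are straight. Then every $g\colon V\to\mathbb R$ that vanishes outside $A\cup B$ satisfies
\[
\ip{g}{\chi_A}^2\le2\,\|g\|_1\,\Phi(g).
\]
\end{lemma}
\begin{proof}
Write $\chi=\chi_A$ and $r_a(b)=\chi(z(a,b))$. If $A\cup B=V$, then $r_a$ has at most two blocks on each group by Lemma~\ref{lem:monotone}. If the hubs are straight, it has at most three. In both cases $(a,r_a)$ and $(a,-r_a)$ belong to $\scF$, so $|\ip{g}{r_a}|\le\Phi(g)$.

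For all $a,b\in A\cup B$ we have
\[
1+\chi(a)\chi(b)=\chi(a)\,r_a(b)+\chi(b)\,r_b(a).
\]
Indeed, $r_a(b)=r_b(a)$, so both sides vanish when $\chi(a)\ne\chi(b)$. Otherwise $a$ and $b$ lie in the same one of $A$ and $B$. That set also contains $z(a,b)$, and both sides equal $2$. Multiplying by $g(a)g(b)$ and summing gives
\[
\Bigl(\sum_ag(a)\Bigr)^2+\ip{g}{\chi}^2
=2\sum_ag(a)\chi(a)\ip{g}{r_a}\le2\,\|g\|_1\,\Phi(g).\qedhere
\]
\end{proof}

\section{A Polynomial-Time Construction of Hubs}\label{sec:hubs}
This section proves Theorem~\ref{thm:hubs}. The main step splits $F$ into two balanced parts, so that the paths of all but a few edges between the parts are hit by a small number of paths. We maintain a clique minor of $G$ and a large set of vertices of $F$, and we consider the edges within this set whose paths avoid the minor. If they form a graph of small diameter, a few paths supply one more branch set. If they do not, we find a sparse cut and shrink the set.

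\begin{lemma}\label{lem:split}
Consider a path system with $m\ge1$ edges. Let $\varphi\in(0,1)$ be rational and $\rho=\lceil\log_{1+\varphi}(2m)\rceil$. In polynomial time one can find a partition of $V(F)$ into two parts, a set $D$ of at most $3\varphi m/2$ edges of $F$, and a set $Q$ of at most $2\rho h^2$ paths of the system, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item each part spans at most $3m/4$ edges of $F$;
\item for every edge $e\notin D$ between the parts, $P_e$ meets a path of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $X\subseteq V(F)$ let $\vol(X)=\sum_{x\in X}\deg_F(x)$. We maintain a set $C\subseteq V(F)$, a set $D\subseteq E(F)$, and the branch sets $B_1,\dots,B_k$ of a clique minor of $G$. Write $B=B_1\cup\dots\cup B_k$. Initially $C=V(F)$, $D=\emptyset$, and $k=0$. Two invariants hold throughout:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
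\item each $B_i$ is contained in the union of at most $2\rho h$ paths of the system;
\item if an edge $e\notin D$ has exactly one endpoint in $C$, then $P_e$ meets $B$.
\end{enumerate}
Let $F'$ be the multigraph on $C$ formed by the edges $e$ of $F$ that have both endpoints in $C$ and satisfy $P_e\cap B=\emptyset$. While $\vol(C)>m$, we perform a cleaning step followed by either a cutting step or a growing step.

\medskip\noindent\textbf{Cleaning.}
Call $B_i$ \emph{visible} if some edge $e_i$ of $F$ has an endpoint $a_i\in C$ such that, walking along $P_{e_i}$ from $a_i$, the first vertex of $B$ we meet lies in $B_i$. Discard all branch sets that are not visible. If the path of an edge with an endpoint in $C$ met $B$, then its first vertex in $B$, seen from that endpoint, is retained. Hence the invariants are preserved, $F'$ does not change, and all remaining branch sets are visible.

\medskip\noindent\textbf{Cutting.}
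Suppose that two vertices of $C$ are at distance at least $2\rho$ in $F'$, possibly at infinite distance. For $X\subseteq C$ let $\partial X$ be the set of edges of $F'$ between $X$ and $C\setminus X$. Let $X_j$ be the ball of radius $j$ in $F'$ around one of the two vertices. We have $\vol(X_0)\ge1$ and $\vol(X_{j+1})\ge\vol(X_j)+|\partial X_j|$. Thus some $j<\rho$ satisfies $|\partial X_j|\le\varphi\vol(X_j)$, since otherwise $\vol(X_\rho)>(1+\varphi)^\rho\ge2m$.

The two balls obtained in this way are disjoint, so one of them, say $X$, has $\vol(X)\le\vol(C)/2$. Add $\partial X$ to $D$ and remove $X$ from $C$. Every edge of $F$ between $X$ and the new set $C$ either belongs to $\partial X$ or has a path that meets $B$. Hence (b) is preserved.

\medskip\noindent\textbf{Growing.}
Otherwise $F'$ is connected and has diameter at most $2\rho-1$. Since $\vol(C)>m$ and all degrees are at most $m$, we have $|C|\ge2$. Every vertex of $C$ is therefore an endpoint of an edge of $F'$, and so $C\cap B=\emptyset$.

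Choose any $r\in C$. For each $i\le k$, take a shortest path from $r$ to $a_i$ in $F'$. Let $B_{k+1}$ consist of
\begin{itemize}[itemsep=0pt]
\item the vertex $r$;
\item the vertices of $P_e$, for every edge $e$ on one of these shortest paths;
\item for each $i\le k$, the part of $P_{e_i}$ that starts at $a_i$ and stops just before its first vertex in $B$.
\end{itemize}
This set is connected in $G$, disjoint from $B$, and adjacent to every $B_i$. So $B_1,\dots,B_{k+1}$ form a clique minor, and $k+1\le h$. The new set is covered by at most $\max\{1,2\rho k\}\le2\rho h$ paths, which gives (a). Enlarging $B$ preserves (b).

\medskip\noindent\textbf{Conclusion.}
After a growing step, $r$ is isolated in $F'$, so the next iteration cuts. Every cutting step shrinks $C$. Hence there are at most $2|V(F)|$ iterations, each taking polynomial time.

A cutting step retains at least half of the volume of $C$, so at the end $m/2<\vol(C)\le m$. Both $C$ and $V(F)\setminus C$ then have volume at most $3m/2$, which gives (i). The removed balls are disjoint, so $|D|\le\varphi\vol(V(F)\setminus C)\le3\varphi m/2$. Let $Q$ consist of the paths that cover the final branch sets, of which there are at most $h$. Invariant (a) bounds $|Q|$, and invariant (b) gives (ii).
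\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hubs}]
Let $\ell=\lfloor\log_{4/3}m\rfloor+1$ and $\varphi=1/(3\ell)$. We work in phases. A phase starts with a set of $m'\le m$ edges, initially all of them. Apply Lemma~\ref{lem:split} to the system formed by these edges and their endpoints, and add $Q$ to the list of each of these endpoints. The edges between the two parts that are not in $D$ now have the required property. Those in $D$ are postponed to the next phase. Then recurse on the edges within each of the two parts.

By (i), the recursion has at most $\ell$ levels. The subproblems at one level are vertex-disjoint and have at most $m'$ edges in total. Therefore the phase postpones at most $\ell\cdot3\varphi m'/2=m'/2$ edges, and it adds at most $\ell$ sets $Q$ to any list. After at most $\log_2m+1$ phases no edge remains. In every call we have $\rho=\scO(\log^2(2m))$, so each list has length $\scO(h^2\log^4(2m))$.
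\end{proof}

Since the paths are arbitrary, the theorem also applies to directed paths. We record one consequence, which extends the planar reachability labels of Thorup \cite{Thorup04} at the cost of more logarithmic factors. It is not used elsewhere in the paper.

\begin{corollary}\label{cor:reach}
The vertices of a directed graph with underlying graph $G$ can be given labels of $\scO(h^2\log^5n)$ bits such that the labels of $a$ and $b$ determine whether $a$ reaches $b$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hubs} to one directed path for each ordered pair of distinct vertices that has one. The label of $a$ stores its name and, for each of its hubs, the name of the hub, the first position reachable from $a$, and the last position that reaches $a$, if these exist. For $a\ne b$, the vertex $a$ reaches $b$ if and only if on some common hub the first position reachable from $a$ is no later than the last position that reaches $b$.
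\end{proof}

\appendix

\section{Supervised Learning}\label{apx:pac}
We use two independent samples of size $N\ge2$. Let $\xi=1/(2nN)$. For a symmetric matrix $K$ indexed by $V\cup\{0\}$ and for $a,z,b\in V$, define
\[
d_K(a,b)=1-K_{ab},\qquad
\Delta_K(a,z,b)=d_K(a,z)+d_K(z,b)-d_K(a,b).
\]
Equivalently, $\Delta_K(a,z,b)=1+K_{ab}-K_{az}-K_{bz}$. Let $\scK$ be the set of positive semidefinite matrices with unit diagonal such that
\begin{align}
\Delta_K(a,z,b)&\ge-\xi&&\text{for all }a,z,b\in V,\label{eq:tri}\\
\Delta_K(a,z,b)&\le\xi&&\text{whenever }z\in\conv(a,b).\label{eq:between}
\end{align}
The slack $\xi$ serves only to give $\scK$ an interior. Each $K\in\scK$ defines a function $f_K(x)=K_{0x}\in[-1,1]$.

Every halfspace $H$ arises in this way. Extend $\chi=\chi_H$ by $\chi(0)=1$ and let $K_{ab}=\chi(a)\chi(b)$. Then $f_K=\chi_H$. Moreover $\Delta_K(a,z,b)=(\chi(a)-\chi(z))(\chi(b)-\chi(z))$, which is nonnegative and vanishes when $z\in\conv(a,b)$.

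\begin{lemma}\label{lem:rad}
Let $x_1,\dots,x_N\in V$ and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. With $R=\scO(h^2\log^4N)$ as in Lemma~\ref{lem:meet},
\[
\E\sup_{K\in\scK}\frac1N\Bigl|\sum_i\sigma_if_K(x_i)\Bigr|\le5\,(R/N)^{1/4}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:meet} to $W=\{x_1,\dots,x_N\}$ and write $z_{ij}=z(x_i,x_j)$. These vertices depend on neither $\sigma$ nor $K$. Every $K\in\scK$ is the Gram matrix of unit vectors. By Cauchy--Schwarz, by \eqref{eq:tri} and \eqref{eq:between}, and by the symmetry of $z$,
\begin{equation}\label{eq:square}
\Bigl(\sum_i\sigma_if_K(x_i)\Bigr)^2
\le\sum_{i,j}\sigma_i\sigma_j(1+K_{x_ix_j})
\le2\sum_i\Bigl|\sum_j\sigma_jK_{x_iz_{ij}}\Bigr|+\xi N^2.
\end{equation}

We claim that for every vertex $a$, the function $u\mapsto K_{au}$ has total variation at most $3$ along any monotone path $u_0,\dots,u_\ell$. By \eqref{eq:between},
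\[
d_K(u_s,u_{s+1})\le d_K(u_0,u_{s+1})-d_K(u_0,u_s)+\xi,
\]
and so $\sum_sd_K(u_s,u_{s+1})\le2+n\xi$. By \eqref{eq:tri}, $|K_{au_s}-K_{au_{s+1}}|\le d_K(u_s,u_{s+1})+\xi$. The total variation is thus at most $2+2n\xi\le3$.

Fix $i$. Split the indices $j$ into at most $R$ groups according to a hub of $x_i$ that contains $z_{ij}$. Consider one group $j_1,\dots,j_p$, sorted along its hub. Summation by parts and the claim give, for all $K\in\scK$,
\[
\Bigl|\sum_{s\le p}\sigma_{j_s}K_{x_iz_{ij_s}}\Bigr|\le4\max_{q\le p}\Bigl|\sum_{s\le q}\sigma_{j_s}\Bigr|.
\]
The right-hand side does not involve $K$, and by Doob's $L^2$ inequality its expectation is at most $8\sqrt p$. The group sizes sum to $N$, so their square roots sum to at most $\sqrt{RN}$. Therefore the expected supremum of \eqref{eq:square} is at most $16N\sqrt{RN}+\xi N^2\le17N\sqrt{RN}$. Jensen's inequality completes the proof.
\end{proof}

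\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Let $J(K)=\E[(1-yf_K(x))/2]$, and let $\hat J(K)$ be the corresponding average over the first sample. If $f_K=\chi_H$ then $J(K)=\err(\chi_H)$.

The function $\hat J$ is affine, and $\scK$ is convex and bounded. Moreover, $\scK$ contains every symmetric matrix with unit diagonal whose other entries are within $\xi/(8n)$ of $1-\xi/4$. Hence the ellipsoid method \cite{GLS88} finds, in time $\poly(n,N)$, a matrix $\hat K\in\scK$ that minimizes $\hat J$ up to an additive $1/N$.

The standard Rademacher bound \cite{BM02} states that, with probability at least $1-\delta/2$, the empirical means of a class of $[0,1]$-valued functions are all within twice its Rademacher complexity plus $\scO(\sqrt{\log(1/\delta)/N})$ of their expectations. Together with Lemma~\ref{lem:rad} this gives
\[
J(\hat K)\le\min_{H\in\scH}\err(\chi_H)+\scO\Bigl((R/N)^{1/4}+\sqrt{\log(1/\delta)/N}\Bigr).
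\]
For $N$ as in the theorem, the last term is at most $\eps/2$.

For $\tau\in[-1,1]$, consider the classifier that predicts $1$ exactly when $f_{\hat K}(x)\ge\tau$. For uniformly random $\tau$ its expected error is $J(\hat K)$, so some $\tau$ achieves at most this error. There are at most $n+1$ such classifiers, and they form a class of VC dimension at most $1$. We return the one with the fewest errors on the second sample. With probability at least $1-\delta/2$, its error is at most $J(\hat K)+\eps/2$.
\end{proof}

\section{Online Learning}\label{apx:online}
All three algorithms run exponential weights \cite{FS97} over the set $\scF$ of Section~\ref{sec:structure}. They maintain $g\colon V\to\mathbb Z$, initially zero. In round $t$ they compute
\[
p_t=\frac{\sum_{(a,f)\in\scF}e^{\eta\ip{g}{f}}f(x_t)}{\sum_{(a,f)\in\scF}e^{\eta\ip{g}{f}}},
\]
and after seeing $y_t$ they add some $\gamma_t\in\{0,y_t\}$ to $g(x_t)$.

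Although $\scF$ is large, $p_t$ can be computed in polynomial time. The weight $e^{\eta\ip{g}{f}}$ is a product of one factor per vertex. For each $a$, both sums are therefore given by a dynamic program that scans the vertices in the order $<_a$ and remembers the current sign and the number of blocks so far. We choose $e^\eta$ rational, so the computation is exact.

By Hoeffding's lemma, the logarithm of the denominator increases by at most $\eta\gamma_tp_t+\eta^2\gamma_t^2/2$ in round $t$. It is at most $\Lambda$ at the start and at least $\eta\Phi(g)$ at the end. Hence the final $g$ satisfies
\begin{equation}\label{eq:hedge}
\Phi(g)\le\sum_t\gamma_tp_t+\frac\Lambda\eta+\frac\eta2\sum_t\gamma_t^2.
\end{equation}

\subsection{Mistake Bounds}
The deterministic learner uses $\eta=\ln(3/2)$ and predicts $1$ exactly when $p_t\ge0$. It sets $\gamma_t=y_t$ after a mistake and $\gamma_t=0$ otherwise.

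\begin{lemma}\label{lem:mistakes}
Let $A,B$ be as in Lemma~\ref{lem:corr}. Call round $t$ good if $x_t\in A$ and $y_t=1$, or if $x_t\in B$ and $y_t=-1$. If the learner makes $M$ mistakes, of which $M_0$ occur in rounds that are not good, then $M\le6M_0+9\Lambda$.
\end{lemma}
\begin{proof}
Let $g'$ be the contribution of the good rounds to $g$. Then $g'$ vanishes outside $A\cup B$, and $\ip{g'}{\chi_A}=\|g'\|_1=M-M_0$. Lemma~\ref{lem:corr} gives $\Phi(g')\ge(M-M_0)/2$. Since $\|g-g'\|_1\le M_0$, we obtain $\Phi(g)\ge(M-3M_0)/2$.

On the other hand, $\gamma_tp_t\le0$ in every round, so \eqref{eq:hedge} gives $\Phi(g)\le\Lambda/\eta+\eta M/2$. Thus $(1-\eta)M\le3M_0+2\Lambda/\eta$, and substituting the value of $\eta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
Apply Lemma~\ref{lem:mistakes} to a best halfspace and its complement, and use \eqref{eq:Lambda}.
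\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Build $\scF$ from straight hubs. For each pair of labels $\{i,j\}$, keep a copy of the deterministic learner that votes for $i$ or for $j$. Predict the label that wins all of its $k-1$ votes if there is one, and an arbitrary label otherwise. After a mistake, some copy $\{y_t,j\}$ has voted for $j$. Give the example to one such copy and to no other.

Each of our mistakes is thus a mistake of exactly one copy on the examples it receives. Apply Lemma~\ref{lem:mistakes} to the copy $\{i,j\}$ with the sets $C_i$ and $C_j$, and sum over the copies. An example that is not good for its copy satisfies $x_t\notin C_{y_t}$. The total is therefore at most $6\,|\{t:x_t\notin C_{y_t}\}|+9\binom k2\Lambda$.
\end{proof}

\subsection{Agnostic Online Learning}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We prove a regret bound of $\scO(\Lambda^{1/4}T^{3/4})$, which is trivial if $T<\Lambda$. Otherwise choose $\eta=\Theta(\sqrt{\Lambda/T})$ and an integer $s=\Theta((T/\Lambda)^{1/4})$. Let $u_t=sp_t$, and let $\bar u_t$ be the point of $[-1,1]$ nearest to $u_t$. Predict $1$ with probability $(1+\bar u_t)/2$. Set $\gamma_t=y_t$ if $y_tu_t<1$, and $\gamma_t=0$ otherwise. The updates do not depend on the random predictions.

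Let $\ell_t(u)=\max\{0,1-y_tu\}$. The probability of a mistake in round $t$ is $(1-y_t\bar u_t)/2\le\ell_t(u_t)/2$. For the labeling $\chi$ of a best halfspace we have $\sum_t\ell_t(\chi(x_t))=2M^*$. Since $-\gamma_t$ is a subgradient of $\ell_t$ at $u_t$, the expected number $M$ of mistakes satisfies
\[
2(M-M^*)\le\sum_t\gamma_t\bigl(\chi(x_t)-u_t\bigr)=\ip{g}{\chi}-s\sum_t\gamma_tp_t.
\]
We bound the first term by Lemma~\ref{lem:corr}, using $\|g\|_1\le T$, and the second by \eqref{eq:hedge}:
\[
2(M-M^*)\le\sqrt{2T\,\Phi(g)}-s\,\Phi(g)+s\Bigl(\frac\Lambda\eta+\frac{\eta T}2\Bigr)
\le\frac{T}{2s}+\scO\bigl(s\sqrt{\Lambda T}\bigr).
\]
By the choice of $s$, this is $\scO(\Lambda^{1/4}T^{3/4})$.
\end{proof}

\section{Lower Bounds}\label{apx:lower}
\begin{proof}[Proof of Proposition~\ref{pro:vc}]
Since $G$ is connected, the branch sets of a largest clique minor extend to a partition of $V$ into $h$ connected, pairwise adjacent parts. Give length $1$ to the edges of a spanning tree of each part. Give length $2n$ to one edge between each two parts, and length $4n$ to all other edges.

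All distances are less than $3n$, so a shortest path uses at most one edge outside the trees. It therefore stays within the parts that contain its endpoints. Hence every union of parts is a geodesic halfspace, and a set with one vertex from each part is shattered.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:crypto}]
We encode a pseudorandom generator, following the usual route to cryptographic hardness of learning \cite{Val84}.

\medskip\noindent\textbf{From constraints to graphs.}
Consider $\pm1$ variables and constraints $[a,z,b]$ on three distinct variables, meaning ``if $a=b$ then $z=a$''. We build a complete graph of polynomial size whose geodesic halfspaces correspond bijectively to the solutions.

For each variable take a block of vertices divided into two sides, each of size at least $3$. Edges between the two sides have length $2$, and edges within a side have length $4$. For each constraint $[a,z,b]$ choose vertices $a',z',b'$ in the three blocks, making the blocks large enough that no vertex is chosen twice. Give $a'z'$ and $z'b'$ length $2$, and give $a'b'$ length $4$. All remaining edges have length $3$.

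A shortest path with more than one edge consists of two edges of length $2$ whose outer endpoints are joined by an edge of length $4$. The only such paths are the paths $a',z',b'$, and those that join two vertices on one side of a block through the other side of that block. In a halfspace, two vertices on the first side of a block share a label. This label is forced on the second side, and then on all of the first side. So the halfspaces are exactly the labelings that are constant on blocks and satisfy all constraints.

\medskip\noindent\textbf{From circuits to constraints.}
We may assume that $c$ is a positive integer. By \cite{HILL99}, one-way functions yield a pseudorandom generator from $\lambda$ bits to $m=\lambda^{c+1}$ bits. Write it as a polynomial-size circuit of binary AND and OR gates, each with two distinct inputs, whose $2\lambda$ inputs are the seed bits and their negations.

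Use one variable for each input and gate, and two further variables $\top$ and $\bot$. Impose $[\top,x,\bot]$ for every input or gate $x$. For $z=a\wedge b$ impose $[a,z,b]$, $[z,a,\top]$, and $[z,b,\top]$. For $z=a\vee b$ impose $[a,z,b]$, $[z,a,\bot]$, and $[z,b,\bot]$.

If $\top=\bot$, all variables are equal. If $\top=1$ and $\bot=-1$, the solutions are exactly the evaluations of the circuit on the $2^{2\lambda}$ assignments to its inputs, with $1$ meaning true. The remaining solutions are the negations of these. The graph thus has $n=\poly(\lambda)$ vertices and $2^{2\lambda+1}+2$ halfspaces, and we may take $d=2\lambda+2$.

\medskip\noindent\textbf{The distinguisher.}
Choose $m$ distinct vertices, the $i$-th one in the block of the $i$-th output. Given $w\in\{\pm1\}^m$, run the supposed learner on examples drawn uniformly from these vertices and labeled by $w$. Accept if its classifier agrees with $w$ on at least $3m/4$ of them.

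If $w$ is an output of the generator, the distribution is realizable, and we accept with probability at least $3/4$. If $w$ is uniformly random, the learner sees only $(d+\log n)^c=o(m)$ of its coordinates, and the others are independent of its classifier. By Hoeffding's inequality we then accept with probability $o(1)$. This contradicts pseudorandomness.
\end{proof}

\end{document}
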